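# The Price of Integral Multi-matchings under Correlated Uncertainty

Claude

*Autonomous unpublished manuscript*

## Abstract

Fair multi-matchings under uncertain valuations are often computed by solving a fractional relaxation and rounding it. We determine how much welfare integrality costs. Suppose that each of $g$ groups has $s$ agents, each agent receives at most $\kappa$ items, and partial allocations can be completed. Valuations lie in $[0,1]$ and in an ellipsoid that moves no single valuation by more than $\rho$. For $s^{-1/4}\le\rho\le\sqrt{s\kappa}$, the worst-case integrality gap in the robust total value of the worst-off group is
$$\Theta\big((\rho s)^{2/3}+\rho\sqrt{s\kappa}\big),$$
whatever the number of groups. Utilitarian welfare is the case $g=1$. It is NP-hard to come within a small constant times this amount of the best *integral* allocation, and a deterministic polynomial-time rounding attains the bound. The same results hold for $\mathrm{CVaR}_\alpha$ under Gaussian valuations with means in $[0,1]$ and standard deviations at most $\sigma$, when $\rho=\sigma\sqrt{\ln(g/\alpha)}$ lies in $[s^{-1/4},1]$.

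## 1 Introduction

A conference must assign reviewers before it knows how good their reviews will be. It works with predicted valuations, and the errors in these predictions are correlated because they come from a common model. Lobo, Payan, Cousins and Zick [1] show how to optimize utilitarian and group egalitarian welfare in this setting. They treat both the worst case over an uncertainty set and the Conditional Value at Risk (CVaR) under a distribution.

Their efficient algorithms return *fractional* allocations. To obtain an actual assignment, they propose to draw from a lottery with the computed marginals [2]. This preserves each group's expected utility. However, a fractional allocation can also hedge, by mixing assignments whose errors cancel, and a draw from the lottery may keep none of that hedge (Example 2.2).

We ask how far the guarantees of [1] can be carried over to integral allocations by any method. We also ask how the answer depends on the size and number of the groups to be treated fairly.

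### 1.1 Our Contributions

We answer these questions up to constant factors for instances in which partial allocations can be completed (Assumption 2.1). Table 1 gives the bounds and the noise levels that they cover.

For robust welfare, we construct instances in which every integral allocation falls short of the relaxation by the stated amount. Approximating the best integral allocation more closely is NP-hard (Theorem 3.1). These instances have no conflicts of interest, and they use one truncated ellipsoid per group.

We match the lower bound with a deterministic rounding algorithm (Theorem 3.2). Its guarantee for a group depends on that group's size, but not on the number of other groups, agents or items. At a fixed load and noise level, a group of size $s$ loses order $s^{2/3}$ in the worst case. This exponent is caused by correlation, since axis-aligned ellipsoids cost only $O(\sqrt s)$ (Corollary 3.3).

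For CVaR, we prove the same lower bounds for Gaussian valuations (Theorem 4.1). The same algorithm matches them for all sub-Gaussian valuations (Corollary 4.2).

**Table 1.** The worst-case additive integrality gap, up to constant factors, for $n$ agents in $g$ groups of size $s$. In every row, additive approximation to within a small constant times the gap is NP-hard. Here $r$ is the radius of the ellipsoid and $\sigma^2$ bounds the diagonal of the covariance matrix.

| Objective | Gap | Noise level $\rho$ | Range of $\rho$ |
|---|---|---|---|
| Robust utilitarian | $(\rho n)^{2/3}+\rho\sqrt{n\kappa}$ | $\sigma r$ | $[n^{-1/4},\sqrt{n\kappa}]$ |
| Robust egalitarian | $(\rho^2/s)^{1/3}+\rho\sqrt{\kappa/s}$ | $\sigma r$ | $[s^{-1/4},\sqrt{s\kappa}]$ |
| CVaR utilitarian | $(\rho n)^{2/3}+\rho\sqrt{n\kappa}$ | $\sigma\sqrt{\ln(1/\alpha)}$ | $[n^{-1/4},1]$ |
| CVaR egalitarian | $(\rho^2/s)^{1/3}+\rho\sqrt{\kappa/s}$ | $\sigma\sqrt{\ln(g/\alpha)}$ | $[s^{-1/4},1]$ |

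### 1.2 Related Work

Cousins, Payan and Zick [3] prove that robust utilitarian reviewer assignment is NP-hard over convex uncertainty sets, and they discuss its integrality gap. To our knowledge, neither the tight gap nor the additive approximation threshold was known for correlated ellipsoids or Gaussians.

Long alternating cycles are a familiar obstacle to rounding matchings, and cutting them goes back to Arora, Frieze and Kaplan [4]. The closest rounding results are those of Chekuri, Vondrák and Zenklusen [5] and Bansal [6, Theorem 5.9]. They discard a $\delta$ fraction of a matching and obtain concentration within a factor $O(1/\delta)$ of independent rounding. For one group and $\kappa=1$, this trade-off already leads to the exponent $2/3$ in our upper bound. Our lower bounds show that the exponent cannot be improved, even by allocations unrelated to the fractional solution.

With many groups, a union bound over such random roundings introduces a dependence on $\log g$. For example, [7] obtains ex-post group guarantees when group sizes are at least logarithmic in $g$. For known valuations, [8] rounds a $b$-matching with a loss per color class that is logarithmic in the number of edges. Our algorithm protects each group against a whole ellipsoid of valuations, with no dependence on the size of the rest of the instance. Its $s^{2/3}$ term also does not grow with $\kappa$.

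We borrow several techniques. Releasing constraints that have few remaining variables is due to Beck and Fiala [9]. Our potential function adapts that of [6], and avoiding the large eigenvalues of a quadratic form is a standard way to derandomize such walks [10]. Deriving hardness of discrepancy from set splitting is due to Charikar, Newman and Nikolov [11].

## 2 Integral Allocation under Uncertainty

### 2.1 Allocations and Welfare

There are $n$ agents, partitioned into $g$ groups, and $m$ item types. An allocation is a nonnegative vector $\mathbf x$ indexed by agent-item pairs, subject to integer bounds
$$\underline\kappa_a\le\sum_i x_{a,i}\le\bar\kappa_a,\qquad \sum_a x_{a,i}\le\bar\psi_i,\qquad x_{a,i}\le C_{a,i}.$$
As in the experiments of [1], items have no lower bounds. The *load* $\kappa$ is an integer upper bound on every $\bar\kappa_a$. We write $\bar{\mathcal A}$ for the set of allocations and $\mathcal A$ for the integral ones.

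**Assumption 2.1 (Completability).** Every nonnegative integer vector that satisfies all the upper bounds is dominated entrywise by a member of $\mathcal A$.

This holds for perfect matchings without conflicts. It also holds when all reviewers have capacity $\psi$ and each paper has at least $\kappa+n\kappa/\psi$ permitted reviewers.

Let $\mathbf x_G$ be the restriction of $\mathbf x$ to the pairs of group $G$. Under valuations $\mathbf v$, define
$$\mathrm W(\mathbf x,\mathbf v)=\min_G\ \mathbf x_G^\top\mathbf v_G.$$
With one group, this is utilitarian welfare (USW). With groups of equal size $s$, it is $s$ times the group egalitarian welfare (GESW) of [1].

### 2.2 Models of Uncertainty

We are given estimates $\bar{\mathbf v}\in[0,1]^{nm}$. Each group also has a positive semidefinite matrix $\mathbf S_G$, scaled so that its diagonal entries are at most $1$. Write $\|\mathbf z\|_G=\sqrt{\mathbf z^\top\mathbf S_G\mathbf z}$. The triangle inequality gives $\|\mathbf z\|_G\le\|\mathbf z\|_1$.

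In the *robust model* with noise level $\rho$, the uncertainty set $\mathcal V\subseteq[0,1]^{nm}$ is nonempty and closed. Every $\mathbf v\in\mathcal V$ satisfies
$$\mathbf v_G\in\{\bar{\mathbf v}_G+\mathbf S_G^{1/2}\mathbf z:\|\mathbf z\|_2\le\rho\}\quad\text{for all }G.$$
Any further constraints on $\mathcal V$ are allowed. The objective is $F(\mathbf x)=\min_{\mathbf v\in\mathcal V}\mathrm W(\mathbf x,\mathbf v)$.

In the *stochastic model*, the random valuations $\tilde{\mathbf v}$ satisfy
$$\mathbb E\exp\big(\mathbf z^\top(\tilde{\mathbf v}_G-\bar{\mathbf v}_G)\big)\le\exp(\sigma^2\|\mathbf z\|_G^2/2)\quad\text{for all }G\text{ and }\mathbf z.$$
For a risk level $\alpha\in(0,1/2)$, the objective is $F(\mathbf x)=\mathrm{CVaR}_\alpha[\mathrm W(\mathbf x,\tilde{\mathbf v})]$, and the noise level is $\rho=\sigma\sqrt{\ln(g/\alpha)}$. We use the representation of [12] and its standard dual:
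$$\mathrm{CVaR}_\alpha[X]=\max_b\Big\{b-\tfrac1\alpha\mathbb E(b-X)_+\Big\}=\min\Big\{\mathbb E[\zeta X]:0\le\zeta\le\tfrac1\alpha,\ \mathbb E\zeta=1\Big\}.\tag{1}$$

A *$(g,s,\kappa,\rho)$-instance* satisfies Assumption 2.1 and has $g$ groups of size $s$, load $\kappa$ and noise level $\rho$. Its *integrality gap* is $\max_{\bar{\mathcal A}}F-\max_{\mathcal A}F$. Throughout, we put
$$\Delta=(\rho s)^{2/3}+\rho\sqrt{s\kappa}.$$

**Example 2.2 (A Lottery Can Lose Everything).** Match $s\ge3$ agents in one group to $s$ items. Let $P^+$ and $P^-$ be perfect matchings whose union is a single cycle. Pairs in $P^\pm$ are worth $\frac12\pm z$ for an unknown $|z|\le\frac12$, and all other pairs are worth $0$.

The unique fractional optimum puts weight $\frac12$ on each cycle edge and has robust welfare $s/2$. Any lottery with these marginals draws $P^+$ or $P^-$, and each has robust welfare $0$. Yet we can follow $P^+$ along one arc and $P^-$ along an equally long arc, which gives robust welfare $\lfloor(s-1)/2\rfloor$.

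If pairs off the cycle are forbidden, only $P^+$ and $P^-$ are feasible and the gap is $s/2$. Assumption 2.1 therefore cannot simply be dropped.

## 3 Robust Welfare

### 3.1 Lower Bounds

In Example 2.2, one cut restores the hedge. To build a hard instance, we split a group into $k$ cycles with separate sources of noise. Cutting a constant fraction of the cycles costs order $k$. Leaving them intact exposes the group to a loss of order $\rho s/\sqrt k$. The two costs agree at $k=(\rho s)^{2/3}$.

In hardness statements, the other parameters may be any rational-valued functions of $s$ that are computable in time polynomial in $s$, provided that $g$ and $\kappa$ are polynomially bounded integers.

**Theorem 3.1 (Gap and Hardness for Robust Welfare).** There is an absolute constant $c>0$ such that the following hold for $g,\kappa\ge1$, $s\ge4$ and $s^{-1/4}\le\rho\le\sqrt{s\kappa}$.

1. Some robust $(g,s,\kappa,\rho)$-instance has integrality gap at least $c\Delta$.
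2. On robust $(g,s,\kappa,\rho)$-instances, it is NP-hard to find $\mathbf a\in\mathcal A$ with $F(\mathbf a)>\max_{\mathcal A}F-c\Delta$.

Both statements hold when all pairs are permitted and $\mathcal V$ is a product over groups of single ellipsoids truncated at zero.

### 3.2 Optimal Rounding

Our algorithm splits the rounding error into two parts. The first leaves each group's estimated value unchanged and is small in the norm of that group's ellipsoid. The second has small $\ell_1$ norm. Groups may have different sizes here.

**Theorem 3.2 (Group-Local Rounding).** Suppose that Assumption 2.1 holds. Given rational $\mathbf x\in\bar{\mathcal A}$, $\bar{\mathbf v}$ and $\mathbf S_G$, and integers $L_G\ge1$, a deterministic polynomial-time algorithm finds $\mathbf a=\mathbf x+\mathbf p+\mathbf q\in\mathcal A$ such that $\|\mathbf a-\mathbf x\|_\infty\le2$ and, for every group $G$,
$$\bar{\mathbf v}_G^\top\mathbf p_G=0,\qquad \|\mathbf p_G\|_G\le25\sqrt{|G|(\kappa+L_G)},\qquad \|\mathbf q_G\|_1\le\frac{|G|}{L_G}+323L_G.$$

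The main difficulty is deciding who pays for the cuts. Long alternating paths appear as the rounding proceeds, and they pass through many groups. If we chose each cut when its path appeared, some group could be charged repeatedly. We instead spread each cut fractionally over a window of agents, which lets the two ends of the window move separately. A second phase then chooses all the cut positions together.

**Corollary 3.3 (Matching Upper Bound).** In a robust $(g,s,\kappa,\rho)$-instance with $\rho\ge s^{-1/4}$, any $\mathbf x\in\bar{\mathcal A}$ can be rounded in polynomial time to $\mathbf a\in\mathcal A$ with
$$\mathbf a_G^\top\mathbf v_G\ge\mathbf x_G^\top\mathbf v_G-O(\Delta)\quad\text{for all }G\text{ and all }\mathbf v\in\mathcal V.$$
In particular, $F(\mathbf a)\ge F(\mathbf x)-O(\Delta)$. If every $\mathbf S_G$ is diagonal, $\Delta$ can be replaced by $\sqrt s+\rho\sqrt{s\kappa}$.

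Thus, in the range of Theorem 3.1, rounding an optimal solution of the relaxation gives the best additive guarantee available in polynomial time, up to a constant factor, unless P = NP. For fixed $\rho$ and $\kappa$ and small $\varepsilon$, groups of size $\Theta(\varepsilon^{-3})$ are necessary and sufficient to keep the worst-case loss in GESW below $\varepsilon$. This holds for any number of groups.

## 4 Stochastic Welfare

Under CVaR the number of groups does matter, because the worst-off group is determined after the noise is drawn. Its whole effect is the factor $\sqrt{\ln(g/\alpha)}$ in the noise level.

**Theorem 4.1 (Gap and Hardness for CVaR).** For $g,\kappa\ge1$, $s\ge4$, $\alpha\in(0,1/2)$ and $s^{-1/4}\le\rho\le1$, both parts of Theorem 3.1 hold for stochastic $(g,s,\kappa,\rho)$-instances. The valuations may be taken to be Gaussian and independent across groups, with all pairs permitted.

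Randomizing the allocation does not close this gap. By the first formula in (1), CVaR is convex in the law of the welfare. The CVaR of a lottery, taken over both the draw and the valuations, is therefore at most that of its best outcome.

**Corollary 4.2 (Matching Upper Bound for CVaR).** In a stochastic $(g,s,\kappa,\rho)$-instance with $s^{-1/4}\le\rho\le1$, any $\mathbf x\in\bar{\mathcal A}$ can be rounded in polynomial time to $\mathbf a\in\mathcal A$ with $F(\mathbf a)\ge F(\mathbf x)-O(\Delta)$.

The rounding uses only the means and covariance proxies. It needs no samples and no independence between groups.

## 5 Conclusion

For completable instances in the ranges of Table 1, the integrality gap, the threshold for NP-hardness and the loss of efficient rounding all have order $\Delta$. This also bears on empirical comparisons such as those in [1], where robust allocations are fractional and the baselines are integral. In the worst case, no integral allocation can match the fractional one. How large the gap is on real bidding data remains to be measured.

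## A Limitations

Our bounds are worst-case, and we have not optimized their constants. We do not determine the gap for $\rho<s^{-1/4}$. The robust lower bound concerns the guarantee for the allocation actually chosen. A designer who wants only expected USW, against valuations fixed before the draw, loses nothing by using a lottery.

## B Proofs

### B.1 Proof of Theorem 3.1

**Switches.** A *switch of size $L$* consists of two disjoint sets $P^+,P^-$ of $L$ pairs each, with the following property. Every integral allocation uses at most $L$ pairs of $P^+\cup P^-$, and if it uses exactly $L$, these pairs form $P^+$ or $P^-$.

All items will have capacity one, and all pairs will be permitted. We give each group $k$ switches of size $L$, on disjoint sets of items, in one of two ways.

*Case I: $(\rho s)^{2/3}\ge\rho\sqrt{s\kappa}$.* Then $\rho\le\sqrt s$, so $2\le\sqrt s\le(\rho s)^{2/3}\le s$. Each agent requires exactly one item, and we create $s$ items per group. Set
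$$k=\lfloor(\rho s)^{2/3}/2\rfloor,\qquad L=\lfloor s/k\rfloor\ge2.$$
Take $k$ vertex-disjoint cycles, each with $L$ agents and $L$ items. The two perfect matchings of a cycle form a switch. Here $k\ge(\rho s)^{2/3}/4$ and $L\ge s/(2k)$.

*Case II: otherwise.* Each agent requires exactly $\kappa$ items, and we create $s\kappa$ items per group. Form $\lfloor s/2\rfloor$ disjoint couples of agents, and set aside $\kappa$ items for each couple. The two edges joining such an item to its couple form a switch. Here $L=1$ and $k=\kappa\lfloor s/2\rfloor\ge s\kappa/4$.

In both cases,
$$k\ge\Delta/8,\qquad \rho L\sqrt k\ge\Delta/4,\qquad \rho\le2\sqrt k.\tag{2}$$

**Valuations.** Let $M$ be a $k\times k$ matrix whose columns $\mathbf u_1,\dots,\mathbf u_k$ have $\ell_1$ norm at most $1$. Each group has its own noise vector $\mathbf z\in\mathbb R^k$. In its $j$th switch, the pairs of $P_j^\pm$ are worth $\frac12\pm\mathbf u_j^\top\mathbf z$. All other pairs are worth $0$.

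We allow every $\mathbf z$ with $\|\mathbf z\|_2\le\rho$ that makes the valuations nonnegative. Both signs occur, so the valuations are then also at most $1$. This is a robust $(g,s,\kappa,\rho)$-instance, in which $\mathbf S_G$ is the Gram matrix of the vectors $\pm\mathbf u_j$ and $\mathbf 0$ attached to the pairs. Assumption 2.1 holds because total demand equals total supply and all pairs are permitted.

Put $T=kL/2$. Give every switch pair weight $\frac12$, and complete the allocation with the remaining items. This fractional allocation has welfare $T$ for all noise vectors. If $M\boldsymbol\epsilon=\mathbf 0$ for some $\boldsymbol\epsilon\in\{\pm1\}^k$, then choosing the sides $P_j^{\epsilon_j}$ gives an integral allocation with the same property.

**Integral allocations.** Fix $\mathbf a\in\mathcal A$ and a group $G$. Suppose that $\mathbf a$ uses $n_j^\pm$ pairs of $P_j^\pm$, and put $t_j^G=(n_j^+-n_j^-)/L\in[-1,1]$. Let $b_G$ count the switches with $n_j^++n_j^-<L$. Then
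$$\mathbf a_G^\top\mathbf v_G\le T-\tfrac12b_G+L\,\mathbf z^\top M\mathbf t^G.\tag{3}$$
Let $\boldsymbol\epsilon^G$ be a sign vector nearest to $\mathbf t^G$. They differ in at most $b_G$ coordinates, by at most $1$ in each. Hence
$$\|M\mathbf t^G\|_1\ge\|M\boldsymbol\epsilon^G\|_1-b_G.\tag{4}$$

**Lemma B.1.** If $\|M\boldsymbol\epsilon^G\|_1\ge\gamma k$ for all $G$, then $F(\mathbf a)\le T-\gamma\Delta/32$.

*Proof.* If some $b_G\ge\gamma k/2$, take $\mathbf z=\mathbf 0$ in (3) and apply (2). Otherwise, (4) gives $\|M\mathbf t^G\|_1\ge\gamma k/2$ for every group. In any one group, take
$$\mathbf z=-\frac{\rho}{4\sqrt k}\operatorname{sign}(M\mathbf t^G).$$
Then $\|\mathbf z\|_2\le\rho$, and $|\mathbf u_j^\top\mathbf z|\le\|\mathbf z\|_\infty\le\frac12$ by (2). So $\mathbf z$ is allowed. By (3) and (2), the welfare is at most $T-\gamma\rho L\sqrt k/8\le T-\gamma\Delta/32$. ∎

Taking $M$ to be the identity and $\gamma=1$ proves part 1.

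**Hardness.** We use the following result of Spielman and Zhang [13, Lemma 3.2], which builds on [14]. An instance consists of $\pm1$ variables and four-element sets of variables, with each variable in at most three sets. A set is satisfied if its variables sum to zero. For some constant $\gamma_0>0$, it is NP-hard to distinguish satisfiable instances from those in which every assignment leaves at least a $\gamma_0$ fraction of the sets unsatisfied.

Take such an instance with $k_0$ variables, each occurring in some set. The number of sets lies between $k_0/4$ and $3k_0/4$. Let $M_0$ be one third of the set-variable incidence matrix, padded with zero rows to be square. Its columns have $\ell_1$ norm at most $1$. In the satisfiable case, $M_0\boldsymbol\epsilon=\mathbf 0$ for some sign vector. In the other case, each unsatisfied set contributes at least $2/3$, so $\|M_0\boldsymbol\epsilon\|_1\ge\gamma_0k_0/6$ for every sign vector.

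Choose $s=64k_0^2$, so that $k\ge\Delta/8\ge\sqrt s/8=k_0$. Let $M$ have $\lfloor k/k_0\rfloor$ diagonal blocks equal to $M_0$ and zeros elsewhere. Put $\gamma=\gamma_0/12$.

In the unsatisfiable case, $\|M\boldsymbol\epsilon\|_1\ge\gamma k$ for every sign vector. In the satisfiable case, $\max_{\mathcal A}F\ge T$. By Lemma B.1, any $\mathbf a$ with $F(\mathbf a)>\max_{\mathcal A}F-\gamma\Delta/32$ then has $\|M\boldsymbol\epsilon^G\|_1<\gamma k$ for some $G$. This inequality can be checked in polynomial time, so such an allocation distinguishes the two cases. ∎

### B.2 Proof of Theorem 3.2

The algorithm has two phases, followed by a repair. We first describe the step that both phases use.

**A single step.** Each phase moves variables $\theta_j\in[0,1]$, on which the allocation depends affinely. A variable is *live* if $0<\theta_j<1$, and only live variables move. Let $\mathbf D_G$ be the change in group $G$'s allocation since the start of the phase, and let $\mathbf w_{j,G}=\partial\mathbf D_G/\partial\theta_j$.

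Each live variable has weights $\omega_{j,G}\ge0$, positive whenever $\mathbf w_{j,G}\ne\mathbf 0$. Define
$$\Phi_G=\|\mathbf D_G\|_G^2+48\sum_{j\text{ live}}\omega_{j,G}\,\theta_j(1-\theta_j),\qquad \operatorname{cost}(j)=\sum_G\frac{\|\mathbf w_{j,G}\|_G^2}{\omega_{j,G}},$$
with $0/0=0$. The live variables are partitioned into $k$ *blocks*, and each variable has a sign $\chi_j$. A vector $\mathbf z\in\mathbb R^k$ specifies the direction in which each variable $j$ of block $P$ moves at rate $\chi_jz_P$.

**Lemma B.2.** Suppose that every block has total cost at most $6$. Then any system of fewer than $7k/8$ homogeneous linear equations in $\mathbf z$ has a nonzero solution along which every $\Phi_G$ is concave.

*Proof.* Put $\mathbf w_{P,G}=\sum_{j\in P}\chi_j\mathbf w_{j,G}$ and $\omega_{P,G}=\sum_{j\in P}\omega_{j,G}$. Along $\mathbf z$, the function $\Phi_G$ is quadratic with leading coefficient
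$$Q_G(\mathbf z)=\Big\|\sum_Pz_P\mathbf w_{P,G}\Big\|_G^2-48\sum_P\omega_{P,G}z_P^2.$$
Coordinates with $\omega_{P,G}=0$ do not appear. Rescale the others by $\sqrt{\omega_{P,G}}$. The matrix of $Q_G$ becomes $\Gamma_G-48I$, where $\Gamma_G$ is positive semidefinite. By Cauchy–Schwarz,
$$\sum_G\operatorname{tr}\Gamma_G=\sum_P\sum_G\frac{\|\mathbf w_{P,G}\|_G^2}{\omega_{P,G}}\le\sum_P\sum_{j\in P}\operatorname{cost}(j)\le6k.$$
The forms $Q_G$ therefore have at most $k/8$ positive eigenvalues in total. Diagonalize each form and set its positive squares to zero. This adds at most $k/8$ linear equations and ensures that every $Q_G(\mathbf z)\le0$. There are fewer than $k$ equations altogether, so a nonzero solution exists. ∎

Each phase specifies a shrinking set of *movable* pairs, outside which the allocation no longer changes. A group is *protected* while it has at least $160L_G$ movable pairs.

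A step imposes two equations for each protected group: the derivatives of $\bar{\mathbf v}_G^\top\mathbf D_G$ and of $\Phi_G$ along $\mathbf z$ must vanish. It also imposes some equations specific to the phase. We then follow the direction given by Lemma B.2 until a live variable reaches $0$ or $1$. By concavity, the step does not increase the potential of a protected group.

The phase's contribution to $\mathbf p_G$ is the value of $\mathbf D_G$ at the first moment when $G$ is unprotected. This vector is orthogonal to $\bar{\mathbf v}_G$, and its squared norm is at most $\Phi_G$ at that moment. The remaining change during the phase has $\ell_1$ norm at most $160L_G$, and we assign it to $\mathbf q_G$.

**Phase 1: the graph.** Let $\mathbf y=\mathbf x-\lfloor\mathbf x\rfloor$, viewed as values on the edges of the agent-item graph. At each vertex whose values have a nonintegral sum, attach a dummy edge that raises the sum to the next integer. The other end of a dummy edge is *loose*, meaning that it meets no vertex. Dummy edges do not enter $\mathbf D_G$.

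The variables are the edge values, and $H$ denotes the graph of live edges. We keep the sum of all edge values at each vertex of $H$ fixed. These sums are integers, so no vertex has degree one in $H$. At a vertex of degree two, the two live values add up to $1$.

Joining edges that meet at vertices of degree two partitions $H$ into *threads*. A thread either is an even cycle or has two ends, each of which is loose or lies at a vertex of degree at least three. The threads are our blocks. Signs alternate along each thread, so the sums at vertices of degree two are preserved.

**Phase 1: windows.** Give each agent $a\in G$ the *length* $\ell(a)=1/L_G\le1$. Before each step, we repeat the following operation for as long as the degree-two agents of some thread have total length at least $1$.

Choose consecutive degree-two agents $J=\{a_1,\dots,a_h\}$ on that thread with total length $\ell(J)\in[1,2)$. We call $J$ a *window*. This part of the thread reads
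$$e_1,\ a_1,\ f_1,\ i_1,\ e_2,\ a_2,\ f_2,\ \dots,\ i_{h-1},\ e_h,\ a_h,\ f_h,$$
where the $e_j,f_j$ are edges and the $i_j$ are items of degree two. Remove these vertices from $H$, together with all these edges except $e_1$ and $f_h$. We call the removed edges *inner edges*. The edges $e_1$ and $f_h$ are the window's *handles*, and each now has a loose end in place of its agent.

Set $\pi_{a_j}=\ell(a_j)/\ell(J)$. From now on, the inner edges are not variables. Their values are given by
$$y_{e_{j+1}}=1-y_{f_j}=\lambda+(\pi_{a_1}+\dots+\pi_{a_j})(\mu-\lambda)\qquad(1\le j<h),\tag{5}$$
where $\lambda=y_{e_1}$ and $\mu=1-y_{f_h}$ are read from the current values of the handles.

When the window is opened, $\lambda=\mu$, so no value changes. Afterwards, (5) keeps all values in $[0,1]$ and preserves the sum at each item $i_j$. The sum at agent $a_j$ differs from its original value by
$$\pi_{a_j}(\lambda-\mu).\tag{6}$$
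Windows are disjoint. An edge has at most one agent endpoint, so it is a handle of at most one window and never later becomes an inner edge.

**Phase 1: the steps.** We use the following weights. All weights not listed are zero.

| Live edge $e$ | $\omega_{e,G}$ | Bound on $\lVert\mathbf w_{e,G}\rVert_1$ | Bound on cost |
|---|---|---|---|
| At $a\in G$ of degree at least three | $1$ | $1$ | $1$ |
| At $a\in G$ of degree two | $L_G$ | $1$ | $\ell(a)$ |
| Handle of $J$, for each $G$ | $4L_G\lvert J\cap G\rvert$ | $2\lvert J\cap G\rvert$ | $\ell(J)<2$ |

Dummy edges at items have cost zero. A thread has at most two edges of the first or third kind, since each accounts for one of its ends. Its edges of the second kind have total cost less than $2$. Every block therefore has cost at most $6$.

The movable pairs are the live non-dummy edges and the inner edges of windows that have a live handle. Give each movable pair the length of its agent, and charge it to a thread containing that pair or one of its window's handles. A thread is charged less than $2$ for its degree-two agents and less than $4$ for each end, so less than $10$ in all. A protected group accounts for length at least $160$. Hence at most $k/16$ groups are protected.

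The equations specific to this phase preserve the sums at vertices of degree at least three. There are at most $2k/3$ such vertices, because there are at most $2k$ thread ends. In total we impose at most $2k/3+k/8<7k/8$ equations. Lemma B.2 thus applies until no live edge remains.

It remains to bound the potentials. With weight $1$ on all edges at agents of $G$, the initial value of $\sum_e\omega_{e,G}y_e(1-y_e)$ is at most $\kappa|G|$. Changes of weights can increase this sum in two ways:

- When an agent of $G$ first has degree two, it adds at most $L_G/2$.
- When a window $J$ is opened, its handles add at most $2L_G|J\cap G|$.

Each agent takes part in each kind of change at most once. So, up to the moment when $G$ becomes unprotected,
$$\Phi_G\le48|G|\big(\kappa+\tfrac52L_G\big)\le120|G|(\kappa+L_G).\tag{7}$$

**Phase 2: placing the cuts.** All handles now have value $0$ or $1$. The new variables are the numbers $\pi_a$, which determine the inner edges through (5). Each live variable is a block by itself. For $a\in J$ and each group $G$, set $\omega_{a,G}=4L_G|J\cap G|$. We again have $\|\mathbf w_{a,G}\|_1\le2|J\cap G|$, so every cost is less than $2$. Since $\sum_{a\in J}\pi_a=1$, the initial potential satisfies
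$$\Phi_G\le48\sum_J4L_G|J\cap G|\le192|G|L_G.\tag{8}$$

The movable pairs are the inner edges of windows that have a live variable. With $k$ live variables, we impose the following equations.

- Each such window keeps $\sum_{a\in J}\pi_a=1$. It has at least two live variables, so this gives at most $k/2$ equations.
- Each group with at least four live variables keeps the sum of $\pi_a$ over its window agents fixed. This gives at most $k/4$ equations.
- The movable pairs have total length at most $4\cdot k/2$. So at most $k/80$ groups are protected, which gives at most $k/40$ equations.

The total is at most $31k/40<7k/8$, so the phase runs until no variable is live.

Each window now has exactly one agent with $\pi_a=1$, whom we call *selected*. Initially $\pi_a\le\ell(a)$, and a group's sum changes only once it has at most three live variables. Hence $G$ has at most $|G|/L_G+3$ selected agents.

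**Repair.** All edge values are now $0$ or $1$. By (6), every vertex has its original sum, except that a selected agent may be off by one. Discard the dummy edges and add back $\lfloor\mathbf x\rfloor$. The result lies between $\lfloor\mathbf x\rfloor$ and $\lceil\mathbf x\rceil$. At every item and every unselected agent, its total is the floor or ceiling of the total under $\mathbf x$. The only possible violations are therefore at selected agents, and each is by one item.

Remove one item from each agent above its upper bound. By Assumption 2.1, the resulting vector has a feasible completion. Items have no lower bounds, so it suffices to keep one added item for each agent below its lower bound. A maximum flow finds such a completion, which is our output $\mathbf a$. Clearly $\|\mathbf a-\mathbf x\|_\infty\le2$. We assign the repair to $\mathbf q$, which gives
$$\|\mathbf q_G\|_1\le320L_G+|G|/L_G+3\le|G|/L_G+323L_G.$$

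**Running time.** Let $R=nm+n+m$, which bounds both the number of variables and the number of steps in each phase. The forms $Q_G$ have rational coefficients of polynomial bit length, and symmetric Gaussian elimination diagonalizes them over the rationals.

Only the equations for the derivatives of $\Phi_G$ have coefficients that depend on the current values of the variables. Round these coefficients to the nearest multiple of $R^{-2}$. Each block moves by at most $1$ in a step, so a protected potential now increases by at most $1/R$ per step. This adds at most $1$ to each of (7) and (8).

Every direction can then be chosen as an integer vector whose bit length is bounded by a fixed polynomial in the input size. A step multiplies the common denominator of the variables by at most one entry of that vector, in absolute value. All numbers therefore keep polynomial bit length. Finally,
$$\|\mathbf p_G\|_G\le\sqrt{121|G|(\kappa+L_G)}+\sqrt{193|G|L_G}\le25\sqrt{|G|(\kappa+L_G)}.\qquad∎$$

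### B.3 Proof of Corollary 3.3

Apply Theorem 3.2 with $L_G=L=\lceil(s/\rho^2)^{1/3}\rceil$. Then $s/L\le(\rho s)^{2/3}$ and $\rho\sqrt{sL}\le(\rho s)^{2/3}+\rho\sqrt s$. Since $\rho\ge s^{-1/4}$, we also have $L\le2\sqrt s\le2(\rho s)^{2/3}$. Hence
$$\rho\|\mathbf p_G\|_G+\|\mathbf q_G\|_1=O(\Delta).\tag{9}$$
For every $\mathbf v\in\mathcal V$, the conditions $\bar{\mathbf v}_G^\top\mathbf p_G=0$ and $\mathbf v\in[0,1]^{nm}$ give
$$(\mathbf x_G-\mathbf a_G)^\top\mathbf v_G=-\mathbf p_G^\top(\mathbf v_G-\bar{\mathbf v}_G)-\mathbf q_G^\top\mathbf v_G\le\rho\|\mathbf p_G\|_G+\|\mathbf q_G\|_1.$$
This proves the first claim.

If the matrices are diagonal, take $L=\lceil\sqrt s\rceil$ instead. The loss at $\bar{\mathbf v}$ is at most $\|\mathbf q_G\|_1=O(\sqrt s)$. Moreover,
$$\|\mathbf a_G-\mathbf x_G\|_G^2\le\|\mathbf a_G-\mathbf x_G\|_\infty\|\mathbf a_G-\mathbf x_G\|_1\le4s\kappa,$$
so moving from $\bar{\mathbf v}$ to $\mathbf v$ adds at most $2\rho\sqrt{s\kappa}$ to the loss. ∎

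### B.4 Proof of Theorem 4.1

Let $Y$ be the minimum of $g$ independent standard normal variables. We first show that
$$\mathrm{CVaR}_\alpha[Y]\le-c_0\sqrt{\ln(g/\alpha)}\tag{10}$$
for an absolute constant $c_0>0$. Comparing $Y$ with one standard normal variable at risk level $1/2$ gives $\mathrm{CVaR}_\alpha[Y]\le-\sqrt{2/\pi}$. This covers bounded values of $g/\alpha$. For large $g/\alpha$, let $-\tau$ be the $(2\alpha/g)$-quantile of the standard normal distribution. Then $\Pr[Y\le-\tau]\ge1-e^{-2\alpha}\ge\alpha$, so $\mathrm{CVaR}_\alpha[Y]\le-\tau$. Since $\tau\sim\sqrt{2\ln(g/\alpha)}$ as $g/\alpha\to\infty$, (10) follows.

Use the construction of Section B.1, drawing each group's noise vector independently from $\mathcal N(\mathbf 0,\sigma^2I)$. The allocations that had welfare $T$ for all noise vectors still do, and (3) and (4) still hold. It remains to prove the analogue of Lemma B.1. Suppose that $\|M\boldsymbol\epsilon^G\|_1\ge\gamma k$ for all $G$.

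If some $b_G\ge\gamma k/2$, then $F(\mathbf a)\le\mathbb E[\mathbf a_G^\top\tilde{\mathbf v}_G]\le T-\gamma\Delta/32$.

Otherwise, write the last term of (3) as $\nu_G\xi_G$, where the $\xi_G$ are independent standard normal variables. By (4),
$$\nu_G=\sigma L\|M\mathbf t^G\|_2\ge\frac{\sigma L\|M\mathbf t^G\|_1}{\sqrt k}\ge\frac{\gamma\sigma L\sqrt k}{2}=:\nu.$$
Let $Y=\min_G\xi_G$. On its lower tail event of probability $\alpha<1/2$, we have $Y<0$ and hence $\mathrm W(\mathbf a,\tilde{\mathbf v})\le T+\nu Y$. In (1), take $\zeta$ to be $1/\alpha$ times the indicator of this event. With (10) and (2), we obtain
$$F(\mathbf a)\le T-\tfrac12c_0\gamma\rho L\sqrt k\le T-c_0\gamma\Delta/8.$$

Both parts now follow as in Section B.1. In the reduction, $\rho$ need not be rational. We may choose $k$ and $L$ using any computable lower approximation to $\rho$ that is at least $\max\{s^{-1/4},\rho/2\}$, which changes only the constant. ∎

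### B.5 Proof of Corollary 4.2

Round as in the first part of Section B.3, and put $d=\max_G\|\mathbf x_G-\mathbf a_G\|_G$. Since $\|\mathbf q_G\|_G\le\|\mathbf q_G\|_1$ and $\rho\le1$, (9) gives $\rho d=O(\Delta)$.

Let $X_G=(\mathbf x_G-\mathbf a_G)^\top(\tilde{\mathbf v}_G-\bar{\mathbf v}_G)$, and let $\zeta$ attain the minimum in (1) for $\mathrm W(\mathbf a,\tilde{\mathbf v})$. Then
$$F(\mathbf x)-F(\mathbf a)\le\mathbb E\big[\zeta\max_G(\mathbf x_G-\mathbf a_G)^\top\tilde{\mathbf v}_G\big]\le\max_G\|\mathbf q_G\|_1+\mathbb E\big[\zeta\max_GX_G\big].$$
For every $\beta>0$, Jensen's inequality and the sub-Gaussian bound give
$$\mathbb E\big[\zeta\max_GX_G\big]\le\frac1\beta\ln\Big(\frac1\alpha\sum_G\mathbb Ee^{\beta X_G}\Big)\le\frac{\ln(g/\alpha)}\beta+\frac{\beta\sigma^2d^2}2.$$
The infimum of the right side over $\beta$ is $\sqrt2\,\rho d=O(\Delta)$. Together with (9), this proves the corollary. ∎
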